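# Posterior convergence rates of non-linear latent variable models at normal mixtures: the price of unequal variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-linear latent variable model writes an observation as a random function of a uniform variable plus normal noise. Pati, Bhattacharya and Dunson (2011) suggested that such models can approach the parametric rate at finite normal mixtures. We study this question for a squared exponential process, with a gamma prior on the $\gamma$th power of its inverse length scale ($\gamma\ge1$) and an inverse gamma prior on the noise level. At a finite normal mixture whose variances are not all equal, the Hellinger distance from a posterior draw to the truth is $n^{-\kappa/(2\kappa+2\gamma)+o(1)}$, where $\kappa=\vartheta\coth\vartheta$ and $1/\cosh\vartheta=1-\sigma_{\min}^2/\sigma_{\max}^2$. For $\gamma=1$ the exponent takes every value in $(1/4,1/2)$, and it is below $2/5$ once $\sigma_{\max}\ge1.02\,\sigma_{\min}$. Among Gaussian convolutions with all moments finite, the rate $n^{-1/2+o(1)}$ holds exactly for those that admit a mixing distribution with tails lighter than every normal tail.

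## 1. Introduction

Normal mixtures are a basic test of a nonparametric prior on densities. Ghosal and van der Vaart (2001) showed that a suitable Dirichlet process mixture learns a normal location mixture with sub-Gaussian mixing distribution at the rate $n^{-1/2}$, up to a power of $\log n$. Every finite normal mixture is of this form, whatever its component variances.

The non-linear latent variable model (NL-LVM) of Kundu and Dunson (2014) replaces the discrete mixing distribution by the law of $\mu(U)$, where $U$ is uniform and the *transfer function* $\mu$ has a Gaussian process prior. Pati, Bhattacharya and Dunson (2011), cited below as PBD, began the study of its convergence rates. Their Section 7 asks whether the model "collapses" to a nearly parametric rate when the truth is simple. Their Theorem 7.2 asserts this when the mixing density is a finite mixture of commonly truncated normals, using a noise prior that depends on $n$ and on the target rate. Their Remark 7.3 indicates an extension to finite normal mixtures by means of a truncated series prior.

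Later work on this model states upper bounds for compactly supported Hölder densities (Zhou et al., 2017; Plummer et al., 2021). Kwon and Chae (2024) obtain nearly minimax Hölder rates for a sieve maximum likelihood estimator with a network as transfer function. Lower bounds for Gaussian process posteriors are known in other models (Castillo, 2008; Giordano, Ray and Schmidt-Hieber, 2022). We know of no published lower bound for the NL-LVM at a normal mixture.

We determine when the collapse occurs for the squared exponential process, with the gamma and inverse gamma hyperpriors of Section 4.1. The obstruction is as follows. A transfer function with slope at most $N$ spends time at least of order $1/N$ near every level it reaches. Its mixing distribution therefore cannot follow a normal tail below height $1/N$. Rearranging the remaining mass compensates only in part, and leaves a squared Hellinger error $N^{-\kappa}$. Slope $N$ has prior probability about $\exp(-N^\gamma)$, so the posterior settles where $nN^{-\kappa}\approx N^\gamma$.

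There are three contributions. (i) We find matching upper and lower rate exponents when the mixing distribution has normal tails in the sense of Assumption 3.2. This includes every finite normal mixture with unequal variances. (ii) Among Gaussian convolutions with all moments finite, we characterize those at which the rate is $n^{-1/2+o(1)}$. One fixed prior achieves this rate for every compactly supported mixing distribution. (iii) For the series prior of PBD, truncated at their level $O(n^{1/5})$, we give finite normal mixtures at which both their Remark 7.3 and their Theorem 6.1 fail.

The main task is to compute $\kappa$. The closest approximation results concern finitely supported mixing distributions (Wu and Verdú, 2010; Ma, Wu and Yang, 2024) and mixing distributions confined to an interval (Polyanskiy and Wu, 2014). They do not determine the constant in the exponent, which here determines the power of $n$. We find it by expanding in dilated Hermite functions. Related expansions were used for minimax lower bounds by Kim (2014) and Polyanskiy and Wu (2021). The calculation also closes the gap between the exponents in the capacity bounds of Polyanskiy and Wu (2014).

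Sections 2 and 3 contain notation and assumptions. Section 4 describes the model and reduces the posterior rate to an approximation problem. Section 5 treats normal tails and Section 6 general Gaussian convolutions. Section 7 gives special cases and Section 8 discusses the scope of the results. The reduction is proved in the Appendix.

## 2. Notations

The observations are independent with density $f_0$ and law $P_0$. The prior is $\Pi$ and the posterior is $\Pi_n$. Posterior probabilities converge in $P_0$-probability. We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density, $\phi=\phi_1$, and $\mathrm U(I)$ for the uniform law on $I$. The letters $Z,Z'$ denote standard normal variables independent of everything else. Positive constants $c,C$ may change between occurrences.

For densities $f,g$, put
$$h^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad \chi^2(f,g)=\int\frac{(f-g)^2}{g},$$
and $\mathrm{KL}(f,g)=\int f\log(f/g)$, $V(f,g)=\int f\log^2(f/g)$. Recall that $h^2\le\|f-g\|_1\le2h$ and $h^2\le\mathrm{KL}\le\chi^2$, and that $h$ and KL do not increase under a Markov kernel. For every Borel set $B$,
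$$\int_Bf\le2\int_Bg+2h^2(f,g).\tag{2.1}$$
For any random variable $X$, $u\ge0$ and $v>0$, a Gaussian integral gives
$$E\exp\Big\{\frac{(X+\sqrt uZ)^2}{2(v+u)}\Big\}=\sqrt{1+u/v}\;E e^{X^2/(2v)}.\tag{2.2}$$

The Hermite polynomials are defined by $\sum_j\mathrm{He}_j(z)t^j/j!=e^{tz-t^2/2}$. The functions $\psi_j=\mathrm{He}_j\sqrt{\phi/j!}$ form an orthonormal basis of $L_2(\mathbb R)$, and $|\psi_j|\le1$ by Cramér's inequality. Mehler's formula states that, for $\beta>0$,
$$\sum_je^{-2\beta j}\psi_j(z)^2=C_\beta e^{-z^2\tanh(\beta)/2},\qquad C_\beta=\{2\pi(1-e^{-4\beta})\}^{-1/2}.$$
Consequently
$$\psi_j(z)^2\le C_\beta\exp\{2\beta j-\tfrac12z^2\tanh\beta\}.\tag{2.3}$$

## 3. Assumptions on the true density

**Assumption 3.1.** $f_0=\phi_\sigma*G$ for some $\sigma>0$ and some probability measure $G$, and $f_0$ has finite moments of all orders.

This representation is not unique, so we single one out.

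**Lemma 3.1.** *Under Assumption 3.1 there is a largest admissible $\sigma$, denoted $\sigma_0$. If $\phi_{\sigma_i}*G_i\to f_0$ in $L_1$, then $(G_i)$ is tight and $\limsup\sigma_i\le\sigma_0$.*

*Proof.* Since $\phi_{\sigma_i}*G_i\le1/\sigma_i$, the $\sigma_i$ are bounded. Tightness follows from $G_i(|x|\ge y)\le2\int_{|x|\ge y}\phi_{\sigma_i}*G_i$. Every limit point $(\sigma,G)$ satisfies $P_0=N(0,\sigma^2)*G$. Applying this first to exact representations shows that the supremum of admissible $\sigma$ is attained. Applying it to the given sequence proves the last claim. ∎

Write $f_0=\phi_{\sigma_0}*G_0$. The tail inequality in the proof shows that $G_0$ has all moments finite. Define
$$\tau^2=\inf\Big\{v>0:\int e^{x^2/(2v)}\,dG_0(x)<\infty\Big\}\in[0,\infty].$$
By (2.2), the same infimum computed for $P_0$ is $\sigma_0^2+\tau^2$. Thus $\tau=0$ exactly when $f_0$ has a representation whose mixing distribution integrates $e^{Cx^2}$ for every $C$.

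**Assumption 3.2.** $0<\tau<\infty$, and for each $v\in(0,\tau^2)$ there is $c_v>0$ with $G_0\ge c_vN(0,v)$.

For $\rho\in(0,1)$, define $\vartheta>0$ and $\kappa$ by
$$\cosh\vartheta=1/\rho,\qquad\kappa=\kappa(\rho)=\vartheta\coth\vartheta.\tag{3.1}$$
The function $\kappa$ decreases continuously from $\infty$ to $1$. For a density satisfying Assumption 3.2 we take $\rho=\tau^2/(\sigma_0^2+\tau^2)$.

## 4. The NL-LVM model

The model is $Y_i=\mu(U_i)+\sigma Z_i$, with independent $U_i\sim\mathrm U[0,1]$ and $Z_i\sim N(0,1)$. If $\nu_\mu$ is the law of $\mu(U_i)$, the density of an observation is
$$f_{\mu,\sigma}(y)=\int_0^1\phi_\sigma(y-\mu(u))\,du=(\phi_\sigma*\nu_\mu)(y).$$

### 4.1. Prior specification

**Assumption 4.1.** $\mu(u)=W(Au)$, where $W$ is a centered Gaussian process with covariance $e^{-(u-u')^2}$, $A$ is independent of $W$, and $A^\gamma$ has a gamma distribution for a fixed $\gamma\ge1$.

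**Assumption 4.2.** $\sigma$ is independent of $(W,A)$, and either $\sigma$ or $\sigma^2$ has an inverse gamma distribution.

No hyperparameter depends on $n$. The choice $\gamma=1$ is the prior of van der Vaart and van Zanten (2009), which PBD use in their proofs. Their Assumption 5.1, read literally, is $\gamma=2$.

### 4.2. Reduction to an approximation problem

For real $N\ge1$, let
$$\mathcal L_N=\{\mu:\mathrm{Lip}(\mu)\le N(1+\|\mu\|_\infty)\},\qquad
\mathcal E(N)=\inf_{\mu\in\mathcal L_N,\ \sigma>0}h^2(f_0,f_{\mu,\sigma}).$$
For $K\ge1$, we say that **condition $(\mathrm A_K)$** holds if, for all large $N$, there are $\sigma_N$ in a fixed compact subset of $(0,\infty)$, a compact interval $I_N\subset[-N^{o(1)},N^{o(1)}]$ of positive length, and a probability measure $G_N$ on $I_N$ such that
$$G_N\ge N^{-1-o(1)}\,\mathrm U(I_N),\qquad h^2(f_0,\phi_{\sigma_N}*G_N)\le N^{-K+o(1)}.$$
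No smoothness is required of $G_N$.

**Proposition 4.1.** *Suppose that Assumptions 3.1, 4.1, 4.2 and condition $(\mathrm A_K)$ hold, and put $b=1/(K+\gamma)$. For every $\delta>0$,*
$$\Pi_n\big(h^2(f_0,f_{\mu,\sigma})\le n^{-Kb+\delta},\ \mu\in\mathcal L_{n^{b+\delta}}\big)\to1.$$

The proof is in the Appendix. The second restriction turns lower bounds on $\mathcal E$ into lower bounds for the posterior. We will also need to know that accurate approximants cannot degenerate. Put $T(y)=P_0(|Y|\ge y)$.

**Lemma 4.1.** *Let Assumption 3.1 hold and fix $K>1$. Suppose that, along a sequence $N\to\infty$, we have $\mu\in\mathcal L_N$ and $h^2(f_0,f_{\mu,\sigma})\le N^{-K}$. With $R=\|\mu\|_\infty$,*

1. *$R\le N^{o(1)}$;*
2. *$T(R-1)\ge N^{-1-o(1)}$ and $T(R+\sigma\sqrt{2K\log N})\le4N^{-K}$;*
3. *$(1-K^{-1/2})\sigma_0-o(1)\le\sigma\le\sigma_0+o(1)$.*

*Proof.* If $R\ge1$, then $|\mu|\ge R/2$ on an interval of length at least $1/(4N)$. The noise has the sign of $\mu$ with probability $1/2$. Hence (2.1) gives $T(R/2)\ge1/(16N)-N^{-K}$. Since all moments are finite, part 1 follows.

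Likewise $|\mu|\ge R-1$ on an interval of length at least $1/\{N(1+R)\}$, which gives the first bound in part 2. The second follows from (2.1) and $P(|Z|\ge z)\le e^{-z^2/2}$.

The upper bound in part 3 is Lemma 3.1. For $p>1$, apply Hölder's inequality to the likelihood ratio of two shifted normals, and then Jensen's inequality under $G_0$. This gives
$$P_0(B)\le P_0(B+z)^{1/p}\exp\Big\{\frac{z^2}{2(p-1)\sigma_0^2}\Big\}.$$
Let $B$ be the more probable of $[R-1,\infty)$ and $(-\infty,1-R]$, and shift it outward by $1+\sigma\sqrt{2K\log N}$. Taking logarithms and using part 2,
$$-1\le-\frac Kp+\frac{K\sigma^2}{(p-1)\sigma_0^2}+o(1).$$
Now take $p=\sqrt K$. ∎

## 5. The case of normal tails

### 5.1. Posterior convergence rate

**Theorem 5.1.** *Let $f_0$ satisfy Assumptions 3.1 and 3.2, and let the prior satisfy Assumptions 4.1 and 4.2. Put $\alpha=\kappa/(2\kappa+2\gamma)$, with $\kappa$ as in (3.1). For every $\delta>0$,*
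$$\Pi_n\big(n^{-\alpha-\delta}\le h(f_0,f_{\mu,\sigma})\le n^{-\alpha+\delta}\big)\to1.$$

We first solve a normalized approximation problem. Fix $\rho\in(0,1)$. For $X\sim H$, let $SH$ be the density of $\sqrt\rho X+\sqrt{1-\rho}Z$, and extend $S$ linearly to finite signed measures. Put
$$s^2=\tanh(\vartheta/2),\qquad\zeta^2=s^2+s^{-2}=2\coth\vartheta,\qquad x_m=2\sqrt m/\zeta.$$
Then $x_m^2/2=m\tanh\vartheta$, so $e^{-\vartheta m}=e^{-\kappa x_m^2/2}$. Define
$$g_j(y)=\frac{\psi_j(y/s)}{\sqrt{s\phi(y)}},\qquad
\Psi_j(H)=\int\psi_j(\zeta x)e^{x^2/2}\,dH(x).$$
The $g_j$ form an orthonormal basis of $L_2(\phi)$. The integrand defining $\Psi_j$ is bounded, because $\zeta^2>2$.

**Lemma 5.1.** *There are positive constants $C,c_\rho$, depending only on $\rho$, such that $\|g_j\|_\infty\le Ce^{\vartheta j/2}$ and, for every finite signed measure $H$,*
$$\int g_j\,SH=c_\rho e^{-\vartheta j/2}\Psi_j(H).$$

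*Proof.* The bound is (2.3) with $\beta=\vartheta/2$. For the identity, put
$$\lambda=\frac{1-s^2}{2s^2},\qquad D=1+\lambda(1-\rho),\qquad r=e^{-\vartheta}=\frac{1-s^2}{1+s^2}.$$
Since $\rho=(1-s^4)/(1+s^4)$, we have $D=(1+s^2)/(1+s^4)$ and
$$\frac{1-\rho}{s^2D}=1-r,\qquad\frac{\rho}{s^2D^2}=r\zeta^2,\qquad\frac{\lambda\rho}D=\frac{\zeta^2}2-1.$$
For $Y\sim N(\sqrt\rho x,1-\rho)$, completing the square therefore gives
$$Ee^{tY/s-t^2/2-\lambda Y^2/2}=D^{-1/2}\exp\{\sqrt r\,t\zeta x-rt^2/2+(1/2-\zeta^2/4)x^2\}.$$
Note that $g_j(y)=(s\,j!)^{-1/2}\mathrm{He}_j(y/s)e^{-\lambda y^2/2}$. Compare the coefficients of $t^j$ and integrate against $H$. ∎

Call a probability measure $H_0$ *regular* if for each $\epsilon\in(0,1)$ there is $M_\epsilon<\infty$ such that
$$\int e^{(1-\epsilon)x^2/2}\,dH_0\le M_\epsilon,\qquad H_0(dx)\ge M_\epsilon^{-1}e^{-(1+\epsilon)x^2/2}\,dx.\tag{5.1}$$
All estimates below depend on $H_0$ only through the numbers $M_\epsilon$. Regularity implies
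$$c_\epsilon e^{-(1+\epsilon)y^2/2}\le SH_0(y)\le C_\epsilon e^{-(1-\epsilon)y^2/2}.\tag{5.2}$$
The lower bound is a convolution of normals. The upper bound uses $(y-\sqrt\rho x)^2/(1-\rho)\ge\max(0,y^2-x^2)\ge(1-\epsilon)(y^2-x^2)$.

Combining (2.3) with (5.1) and (5.2) gives, for every $\beta>0$ and a constant $C$ depending on $\beta$,
$$\int|\psi_j(\zeta x)|e^{x^2/2}\,dH_0\le Ce^{\beta j},\qquad\int g_j^2\,SH_0\le Ce^{2\beta j}.\tag{5.3}$$

The next lemma compensates for a missing tail.

**Lemma 5.2.** *Let $H_0$ be regular and fix $\eta>0$. For large $m$ there is a probability measure $H$ on $I=[-(1+\eta)x_m,(1+\eta)x_m]$ such that $H\ge H_0/3$ on $I$ and*
$$\chi^2(SH,SH_0)\le e^{-\vartheta m+o(m)}.$$
*Consequently, if $f_0$ is the density of $tX_0+\sigma Z$ with $X_0\sim H_0$, $t>0$ and $t^2/(t^2+\sigma^2)=\rho$, then $(\mathrm A_K)$ holds for every $K\in[1,\kappa(\rho))$.*

*Proof.* Choose $\beta>0$ so small that $\tanh\beta>\beta/(1+\eta)^2$. By (2.3),
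$$|\psi_j(\zeta x)|\le Ce^{-cx^2}\qquad(j<m,\ x\notin I).$$
Hence, uniformly in $i,j<m$,
$$\zeta\int_I\psi_i(\zeta x)\psi_j(\zeta x)\,dx=\delta_{ij}+O(e^{-cm}),\qquad\Psi_j(1_{I^c}H_0)=O(e^{-cm}).$$
The Gram matrix is thus invertible for large $m$, with bounded inverse. So there is a linear combination $q$ of the $\psi_j(\zeta\,\cdot)$, $j<m$, with $\|q\|_\infty\le e^{-cm}$, for which
$$\Delta(dx)=1_I(x)q(x)e^{-x^2/2}\,dx-1_{I^c}(x)H_0(dx)$$
satisfies $\Psi_j(\Delta)=0$ for all $j<m$.

On $I$, (5.1) gives $H_0(dx)\ge e^{-o(m)}e^{-x^2/2}dx$. Therefore $|\Delta|\le H_0/2$ on $I$, and $|\Delta|\le H_0$ everywhere. In particular $S\Delta/\phi\in L_2(\phi)$ by (5.2). Parseval's identity, Lemma 5.1 and (5.3) with arbitrarily small $\beta$ give
$$\int\frac{(S\Delta)^2}\phi=c_\rho^2\sum_{j\ge m}e^{-\vartheta j}\Psi_j(\Delta)^2\le e^{-\vartheta m+o(m)}.$$

On $\{y^2\le4\vartheta m\}$ we have $\phi/SH_0\le e^{o(m)}$. On the complement, $(S\Delta)^2/SH_0\le SH_0$, whose integral there is $O(e^{-\vartheta m})$. Thus $\int(S\Delta)^2/SH_0\le e^{-\vartheta m+o(m)}$. By Cauchy–Schwarz, $\Delta(\mathbb R)^2$ obeys the same bound. The measure $H=(H_0+\Delta)/(1+\Delta(\mathbb R))$ has the required properties.

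For the last claim, take the largest $m$ with $(1+\eta)^2m\tanh\vartheta\le\log N$. Then $H\ge N^{-1-o(1)}\mathrm U(I)$, and the squared Hellinger error is at most $N^{-\kappa/(1+\eta)^2+o(1)}$. Let $G_N$ be $H$ dilated by $t$, take $\sigma_N=\sigma$, and choose $\eta$ small. ∎

Conversely, slightly greater accuracy forces $H$ to reproduce the normal tail almost as far as $x_m$.

**Lemma 5.3.** *Let $H_0$ be regular and fix $\eta\in(0,1/4)$. Let $H$ be a probability measure with $h^2(SH,SH_0)\le e^{-(1+\eta)\vartheta m}$, and put $\Lambda(dx)=e^{x^2/2}H(dx)$. Then, uniformly in $H$ as $m\to\infty$,*
$$\Lambda\big(|x|\le(1-\eta)x_m\big)\le e^{o(m)},\tag{5.4}$$
$$\Lambda\big(|x|>(1-2\eta)x_m\big)\ge e^{-o(m)}.\tag{5.5}$$

*Proof.* For densities $f,f'$ we have $|f-f'|\le2\sqrt{f'}\,|\sqrt f-\sqrt{f'}|+(\sqrt f-\sqrt{f'})^2$. With $h=h(SH,SH_0)$, it follows that
$$\Big|\int g_j(SH-SH_0)\Big|\le2h\Big(\int g_j^2\,SH_0\Big)^{1/2}+h^2\|g_j\|_\infty.$$
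Lemma 5.1 and (5.3) now give
$$\max_{j\le m}|\Psi_j(H)-\Psi_j(H_0)|\le e^{\vartheta m/2+o(m)}h+Ce^{\vartheta m}h^2\le e^{-cm}.\tag{5.6}$$

We next build nonnegative bumps from $\psi_0,\dots,\psi_m$. The generating function gives
$$\sqrt{\phi(z-2t)}=\sum_{j\ge0}e^{-t^2/2}\frac{t^j}{\sqrt{j!}}\psi_j(z).$$
Let $F_t$ be the partial sum over $j\le m/2$. For $|\xi|\le(1-\eta)x_m$, put
$$t=\zeta\xi/\sqrt8,\qquad B_\xi(x)=F_t(\zeta x/\sqrt2)^2.$$
Here $t^2\le(1-\eta)^2m/2$. So the Poisson probabilities $e^{-t^2}t^{2j}/j!$ are at most $e^{-cj}$ for $j>m/2$. Since $|\psi_j|\le1$,
$$B_\xi(x)=\phi\big(\zeta(x-\xi)/\sqrt2\big)+O(e^{-cm})\tag{5.7}$$
uniformly in $x$ and $\xi$.

The function $B_\xi$ is a polynomial of degree at most $m$ times $e^{-\zeta^2x^2/4}$. Hence $B_\xi(x)=\sum_{j\le m}d_j\psi_j(\zeta x)$, where
$$|d_j|\le\zeta\int B_\xi=\sqrt2\int F_t^2\le\sqrt2.$$
The integral $\int B_\xi e^{x^2/2}dH_0$ is at most $e^{o(m)}$ by (5.3). It is at least $e^{-o(m)}$ by (5.1) and (5.7), applied on $[\xi-1,\xi+1]$. By (5.6), uniformly in $\xi$,
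$$e^{-o(m)}\le\int B_\xi\,d\Lambda\le e^{o(m)}.\tag{5.8}$$

We have $B_\xi\ge0$ everywhere and $B_\xi\ge c$ on $[\xi-1,\xi+1]$. Covering by $O(\sqrt m)$ such intervals proves (5.4).

Finally take $\xi=(1-\eta)x_m$. By (5.7) and (5.4), the region $|x|\le(1-2\eta)x_m$ contributes at most $e^{-cm}$ to (5.8). Since $B_\xi\le1$ for large $m$, (5.5) follows. ∎

We now return to transfer functions, allowing any noise level.

**Lemma 5.4.** *Under Assumptions 3.1 and 3.2, for every $K>\kappa$ we have $\mathcal E(N)\ge N^{-K}$ for all large $N$.*

*Proof.* Otherwise there are, along a sequence $N\to\infty$, functions $\mu\in\mathcal L_N$ and scales $\sigma$ with $h^2(f_0,f_{\mu,\sigma})\le N^{-K}$. Put
$$\bar\sigma=\min(\sigma,\sigma_0),\qquad t^2=\tau^2+\sigma_0^2-\bar\sigma^2,\qquad\tilde\mu=\mu/t,\qquad w^2=(\sigma^2-\bar\sigma^2)/t^2.$$
By Lemma 4.1, $w\to0$ and $\mathrm{Lip}(\tilde\mu)\le N^{1+o(1)}$.

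Let $H_0$ be $G_0*N(0,\sigma_0^2-\bar\sigma^2)$ dilated by $1/t$. It is regular, with constants independent of $\bar\sigma$. Indeed, the first condition in (5.1) follows from (2.2) with $v=\tau^2/(1-\epsilon)$. The second follows from Assumption 3.2 with $v=\tau^2/(1+\epsilon)$.

Let $X_0\sim H_0$, and let $H$ be the law of $X=\tilde\mu(U)+wZ'$. Then $f_0$ and $f_{\mu,\sigma}$ are the densities of $tX_0+\bar\sigma Z$ and $tX+\bar\sigma Z$. Multiply both variables by $\sqrt\rho/t$ and add independent normal noise of variance $1-\rho-\rho\bar\sigma^2/t^2$. This variance is nonnegative because $\bar\sigma^2/t^2\le\sigma_0^2/\tau^2$. We obtain $h^2(SH,SH_0)\le N^{-K}$. Thus, for fixed $\eta\in(0,1/4)$, Lemma 5.3 applies with
$$m=\Big\lfloor\frac{K\log N}{(1+\eta)\vartheta}\Big\rfloor.$$

Suppose that $\|\tilde\mu\|_\infty\le(1-3\eta)x_m$. Then $|X|>(1-2\eta)x_m$ implies $w|Z'|>\eta x_m$. Once $w\le\eta/4$, this gives $|Z'|>x_m$ and $|X|\le(1+1/\eta)w|Z'|\le|Z'|/2$. The left side of (5.5) is then at most
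$$E\big[e^{Z'^2/8};\,|Z'|>x_m\big]\le e^{-cm},$$
which is impossible for large $N$.

So $\max|\tilde\mu|>(1-3\eta)x_m$. On the other hand, $\min|\tilde\mu|$ stays bounded, by the tightness in Lemma 3.1. By continuity, $|\tilde\mu|$ takes the value $(1-3\eta)x_m$. The Lipschitz bound and $w\to0$ then give
$$P\big(\big||X|-(1-3\eta)x_m\big|\le2\big)\ge N^{-1-o(1)}.$$
Inserting this in (5.4) yields $(1-3\eta)^2m\tanh\vartheta\le(1+o(1))\log N$. Hence $(1-3\eta)^2K\le(1+\eta)\kappa$, which is false for small $\eta$. ∎

### 5.2. Proof of Theorem 5.1

The measure $G_0$ dilated by $1/\tau$ is regular. Take $1\le K<\kappa<K'$ and $b=1/(K+\gamma)$. Lemma 5.2 gives $(\mathrm A_K)$. By Proposition 4.1 and Lemma 5.4, for each $\delta'>0$ the event
$$n^{-K'(b+\delta')}\le h^2(f_0,f_{\mu,\sigma})\le n^{-Kb+\delta'}$$
has posterior probability tending to one. Choose $K,K'$ close to $\kappa$ and $\delta'$ small. ∎

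**Remark 5.1.** A heavier tail for $A$ does not help. The lower bound of Theorem 5.1 with $\gamma=1$ holds whenever $A$ has a fixed density that is at least $e^{-Ca}$ for large $a$.

Steps 1 and 2 of Appendix A.2 are unchanged. For the lower bound it then suffices to show, for some $\epsilon>0$, that
$$\Pi(A>a,\ \|f_0-f_{\mu,\sigma}\|_1\le\epsilon)\le Ce^{-ca}.$$
Since $\tau>0$, $f_0$ is not normal. By compactness of $[0,\infty]$, there are finitely many $\xi\ne0$ and an $\epsilon>0$ such that the characteristic function satisfies $\max_\xi|\hat f_0(\xi)-e^{-v\xi^2/2}|>2\epsilon$ for every $v\in[0,\infty]$. So $\|f_0-f_{\mu,\sigma}\|_1\le\epsilon$ forces some $\int_0^1e^{i\xi\mu(u)}du$ to differ from its prior mean $e^{-\xi^2/2}$ by more than $\epsilon$. These functionals are Lipschitz on $L_2[0,1]$. Given $A$, the covariance operator of $\mu$ has norm at most $\sqrt\pi/A$. Gaussian concentration proves the bound.

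## 6. The general case

Without Assumption 3.2 we can still decide whether the rate is nearly parametric.

**Theorem 6.1.** *Let $f_0$ satisfy Assumption 3.1, and let the prior satisfy Assumptions 4.1 and 4.2.*

*(a) If $\tau=0$, then $\Pi_n(h(f_0,f_{\mu,\sigma})\le n^{-1/2+\delta})\to1$ for every $\delta>0$.*

*(b) If $0<\tau\le\infty$, there is $\alpha<1/2$ such that $\Pi_n(h(f_0,f_{\mu,\sigma})\le n^{-\alpha})\to0$ along a subsequence.*

Part (b) rests on a converse approximation result.

**Lemma 6.1.** *Under Assumption 3.1, if $\mathcal E(N)=O(N^{-K})$ for every $K$, then $\tau=0$.*

*Proof.* Define the increasing function $y(u)$, $u\ge0$, by $y(u)\ge0$ and $T(y(u))=e^{-u^2/2}$. Fix $K>4$ and put $\theta=2/\sqrt K$. For large $u$, define $N$ by $4N^{-K}=e^{-u^2/2}$, and choose an approximant as in Lemma 4.1.

That lemma gives $y(u)\le R+(\sigma_0+o(1))u$. It also gives $T(R-1)\ge N^{-2}\ge e^{-\theta^2u^2/2}$, so $R\le1+y(\theta u)$. Therefore
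$$y(u)\le y(\theta u)+(\sigma_0+o(1))u.$$
Iteration yields $\limsup y(u)/u\le\sigma_0/(1-\theta)$. Letting $K\to\infty$, we find that $\int e^{y^2/(2v)}f_0(y)\,dy<\infty$ for every $v>\sigma_0^2$. By (2.2), $\tau=0$. ∎

*Proof of Theorem 6.1.* (a) Take $0<t<\sigma_0$, and let $H_0$ be $G_0*N(0,t^2)$ dilated by $1/t$. The first condition in (5.1) follows from (2.2) and $\tau=0$. The second holds because the density of $H_0$ is at least $c\,\phi(|x|+C)$. Lemma 5.2 therefore applies with $\sigma^2=\sigma_0^2-t^2$ and $\rho=t^2/\sigma_0^2$. As $t\to0$, $\kappa(\rho)\to\infty$. So $(\mathrm A_K)$ holds for every $K$, and Proposition 4.1 gives the claim.

(b) We first check $(\mathrm A_1)$. Choose $I_N=[-R_N,R_N]$ with $1\le R_N\le N^{o(1)}$ and $G_0(I_N^c)\le1/N$. Take $\sigma_N=\sigma_0$ and
$$G_N=(1-1/N)\,G_0(\,\cdot\mid I_N)+N^{-1}\mathrm U(I_N).$$
The squared Hellinger error is at most $4/N$. The quantile function of $G_N$ has supremum norm $R_N$ and Lipschitz constant at most $2NR_N$, so also $\mathcal E(2N)\le4/N$. Together with Lemma 6.1, this shows that
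$$K:=\liminf_{N\to\infty}\frac{-\log\mathcal E(N)}{\log N}\in[1,\infty).$$

We claim that $(\mathrm A_K)$ holds. Only $K>1$ remains. Choose $\mu\in\mathcal L_N$ and $\sigma$ with squared error at most $N^{-K+o(1)}$, and let $I_N=\mu([0,1])$. Lemma 4.1, with any exponent in $(1,K)$, gives the required bounds on $\sigma$ and $I_N$. It also gives $\mathrm{Lip}(\mu)\le N^{1+o(1)}$.

The length $|I_N|$ stays bounded away from zero. Otherwise a limit point of $\nu_\mu$ would be a point mass, $f_0$ would be normal, and $\tau$ would vanish. A Lipschitz map expands Lebesgue measure by at most its Lipschitz constant, so
$$\nu_\mu\ge\frac{|I_N|}{\mathrm{Lip}(\mu)}\,\mathrm U(I_N)\ge N^{-1-o(1)}\,\mathrm U(I_N).$$
This proves the claim.

Put $b=1/(K+\gamma)$ and choose $\delta>0$ with $(K+\delta)(b+\delta)<1$. There are $N_i\to\infty$ with $\mathcal E(N_i)\ge N_i^{-K-\delta}$. Let $n_i=\lfloor N_i^{1/(b+\delta)}\rfloor$. By Proposition 4.1, $\Pi_{n_i}(\mu\in\mathcal L_{N_i})\to1$. On that event,
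$$h^2(f_0,f_{\mu,\sigma})\ge(n_i+1)^{-(K+\delta)(b+\delta)}.\qquad∎$$

## 7. Special cases

### 7.1. The true density is a finite normal mixture

**Theorem 7.1.** *Let $f_0=\sum_{l=1}^L\pi_l\phi_{\sigma_l}(\cdot-m_l)$, with all $\pi_l,\sigma_l>0$, and let the prior satisfy Assumptions 4.1 and 4.2. If all $\sigma_l$ are equal, the posterior contracts at rate $n^{-1/2+\delta}$ for every $\delta>0$. Otherwise the two-sided conclusion of Theorem 5.1 holds with $\rho=1-\sigma_{\min}^2/\sigma_{\max}^2$.*

*Proof.* We have $f_0=\phi_{\sigma_{\min}}*G$ with $G=\sum_l\pi_lN(m_l,\sigma_l^2-\sigma_{\min}^2)$. If $\sigma_0>\sigma_{\min}$, characteristic functions would give $G=N(0,\sigma_0^2-\sigma_{\min}^2)*G_0$. This is impossible because $G$ has an atom. So $\sigma_0=\sigma_{\min}$ and $\tau^2=\sigma_{\max}^2-\sigma_{\min}^2$. When $\tau>0$, a component of largest variance verifies Assumption 3.2. Apply Theorems 5.1 and 6.1(a). ∎

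The exponent does not depend on the weights, the means or the number of components. It falls quickly as the variances separate.

| $\sigma_{\max}/\sigma_{\min}$ | 1.01 | 1.02 | 1.1 | 2 | $\to\infty$ |
|---|---|---|---|---|---|
| $\kappa$ | 4.621 | 3.944 | 2.474 | 1.202 | 1 |
| $\alpha$ for $\gamma=1$ | 0.411 | 0.399 | 0.356 | 0.273 | 1/4 |
| $\alpha$ for $\gamma=2$ | 0.349 | 0.332 | 0.277 | 0.188 | 1/6 |

### 7.2. The prior is a truncated cosine series

The prior in Assumption 6.2 of PBD, with their cosine basis, is carried by functions
$$\mu(u)=\sum_{j=0}^{J_n}\theta_j\cos(2\pi ja_nu),\qquad a_n\in\{1,2,\dots\},\quad J_n=O(n^{1/5}).\tag{7.1}$$

**Theorem 7.2.** *Let Assumptions 3.1 and 3.2 hold and fix $\delta>0$. For all large $n$, every $\mu$ of the form (7.1) and every $\sigma>0$ satisfy $h(f_0,f_{\mu,\sigma})\ge n^{-\kappa/10-\delta}$.*

*Proof.* By periodicity, replacing $a_n$ by $1$ leaves $\nu_\mu$ unchanged. Bernstein's inequality then gives $\|\mu'\|_\infty\le2\pi J_n\|\mu\|_\infty$. Apply Lemma 5.4 with $N=Cn^{1/5}$. ∎

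Every finite normal mixture meets the hypotheses of Theorem 6.1 of PBD, and $\kappa<4$ when $\sigma_{\max}\ge1.02\,\sigma_{\min}$. The rate $n^{-2/5}(\log n)^{t_0}$ asserted there therefore fails for the prior as specified. At this truncation level, no choice of the remaining tuning sequences gives the extension in their Remark 7.3.

### 7.3. The mixing distribution is confined to an interval

Let $\mathcal C(R,P)$ be the supremum of the mutual information $I(X;X+Z)$ subject to $|X|\le R$ and $EX^2\le P$. Polyanskiy and Wu (2014, Theorem 4) placed $\frac12\log(1+P)-\mathcal C(R,P)$ between $e^{-R^2/(\sqrt{1+P}-1)^2}$ and $e^{-R^2/(2P)}$, up to powers of $R$.

**Theorem 7.3.** *For fixed $P>0$ and $\kappa=\kappa(P/(1+P))$, as $R\to\infty$,*
$$\tfrac12\log(1+P)-\mathcal C(R,P)=\exp\{-(\kappa+o(1))R^2/(2P)\}.$$

*Proof.* If $X+Z$ has density $f$, then
$$\tfrac12\log(1+P)-I(X;X+Z)=\mathrm{KL}(f,\phi_{\sqrt{1+P}})+\frac{P-EX^2}{2(1+P)}.\tag{7.2}$$
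Take $H_0=N(0,1)$. For an admissible $X$, let $H$ be the law of $X/\sqrt P$, and take the least $m$ with $(1-2\eta)x_m\ge R/\sqrt P$. The left side of (5.5) vanishes. So for large $R$, (7.2) is at least $h^2(SH,\phi)>e^{-(1+\eta)\vartheta m}$. Letting $\eta\to0$ gives the lower bound.

For the upper bound, fix $P'>P$. Let $X'\sim H$ come from Lemma 5.2 with $\rho=P'/(1+P')$. Since $\chi^2(SH,\phi)\to0$, the mean and variance of $X'$ tend to $0$ and $1$. Put $X=\sqrt P(X'-EX')/\mathrm{sd}(X')$. For large $m$ we have $|X|\le\sqrt P(1+2\eta)x_m$, and $X+Z$ is obtained from $\sqrt{P'}X'+Z$ by an affine map and additional normal noise.

Hence the divergence of $X+Z$ from some normal law is at most $\chi^2(SH,\phi)$. The normal law with matching mean and variance minimizes this divergence, so (7.2) has the same bound. Take the largest $m$ with $\sqrt P(1+2\eta)x_m\le R$. Then let $\eta\to0$ and $P'\downarrow P$. ∎

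## 8. Discussion

Under the priors of Section 4.1, smoothness of the true density does not determine the rate. Finite normal mixtures are all analytic, yet for $\gamma=1$ they produce every exponent between $1/4$ and $1/2$. What matters is the share of the tail variance $\sigma_0^2+\tau^2$ that the common noise can absorb.

Our results identify powers of $n$ and leave the $n^{o(1)}$ factors open. The lower bounds concern posterior draws and do not cover the posterior mean, which averages mixing distributions with different ranges. Outside Assumption 3.2, the lower bound is proved only along a subsequence. Rough processes, and squared exponential priors whose hyperparameters vary with $n$, are not treated.

## Appendix

### A.1. Moment matching by a smooth transfer function

PBD proposed matching moments with a smooth mixing density, using maximum entropy. We need a version that controls the bandwidth of the transfer function. We correct the moments by a topological argument, an idea familiar from the construction of designs (Bondarenko, Radchenko and Viazovska, 2013).

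**Lemma A.1.** *Let $G$ be a probability measure on a compact interval $I$ with $G\ge\omega\mathrm U(I)$, where $\omega>0$. Let $k\ge1$ and $a\ge3k^4/\omega$. There is a nondecreasing $Q:\mathbb R\to I$ such that, for $\mu^*=\phi_{1/(2a)}*Q$ restricted to $[0,1]$, the measures $\nu_{\mu^*}$ and $G$ have the same first $k$ moments.*

*Proof.* By an affine change, take $I=[-1,1]$, and write $\mathrm U=\mathrm U(I)$. Let $p_j$ be the Legendre polynomials orthonormal for $\mathrm U$. On $I$ they satisfy $|p_j|\le\sqrt{2j+1}$ and $|p_j'|\le j^2\sqrt{2j+1}$.

Let $\mathcal Q$ be the compact convex set of $q\in\mathrm{span}(p_1,\dots,p_k)$ with $\sup_I|q|\le\omega$. For $q\in\mathcal Q$, the measure $G+q\mathrm U$ is a probability. Let $Q_q$ be its quantile function, extended by $-1$ on the left and $1$ on the right, and put $\mu_q=\phi_{1/(2a)}*Q_q$. Since $Q_q$ has total variation $2$, we have $\|\mu_q-Q_q\|_1\le1/a$. Define
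$$\mathcal Tq=\sum_{j=1}^kp_j\int_0^1\{p_j(Q_q(u))-p_j(\mu_q(u))\}\,du.$$
Then $\sup_I|\mathcal Tq|\le a^{-1}\sum_{j\le k}(2j+1)j^2\le\omega$.

The map $\mathcal T$ is continuous, because the $L_1$ distance between two quantile functions equals that between the distribution functions. By Brouwer's theorem it has a fixed point $q$. Taking inner products with $p_j$ gives
$$\int p_jq\,d\mathrm U=\int p_j\,dG+\int p_jq\,d\mathrm U-\int_0^1p_j(\mu_q(u))\,du\qquad(1\le j\le k),$$
which is the claim. ∎

### A.2. Proof of Proposition 4.1

We use three published facts. Write
$$\mathcal N(\epsilon)=\{\mathrm{KL}(f_0,f_{\mu,\sigma})\le\epsilon^2,\ V(f_0,f_{\mu,\sigma})\le\epsilon^2\}.$$

**(F1)** For $a\ge1$ and small $\epsilon$, $-\log P(\sup_{u\in[0,1]}|W(au)|\le\epsilon)\le Ca\log^2(a/\epsilon)$ (van der Vaart and van Zanten, 2009, Lemma 4.6).

**(F2)** Suppose that $n\tilde\epsilon_n^2\to\infty$, $\Pi(\mathcal N(\tilde\epsilon_n))\ge e^{-n\tilde\epsilon_n^2}$ and $\Pi(\Omega_n^c)\le e^{-5n\tilde\epsilon_n^2}$. Then $\Pi_n(\Omega_n)\to1$. This follows from Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000) and Fubini's theorem. Its use for lower bounds follows Castillo (2008).

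**(F3)** Suppose in addition that $\tilde\epsilon_n\le\bar\epsilon_n\to0$ and that the densities arising from $\Omega_n$ have Hellinger $\bar\epsilon_n$-entropy at most $n\bar\epsilon_n^2$. Then $\Pi_n(h(f_0,f_{\mu,\sigma})>M\bar\epsilon_n)\to0$ for large $M$ (Ghosal and van der Vaart, 2001, Theorem 2.1).

Fix $0<\delta<Kb/4$. Put $\tilde\epsilon_n^2=n^{-Kb+\delta}$ and $\bar\epsilon_n^2=n^{-Kb+3\delta}$. Note that $1-Kb=\gamma b$.

*Step 1: prior mass.* Apply $(\mathrm A_K)$ with $N=n^b$. We have $I_N\subset[-R,R]$ with $1\le R\le n^{o(1)}$, and $G_N\ge\omega\mathrm U(I_N)$ with $\omega=n^{-b+o(1)}$. Put
$$k=\lceil2eR^2/\sigma_N^2+\log^2n\rceil,\qquad a_*=3k^4/\omega=n^{b+o(1)}.$$
For $a\in[a_*,a_*+1]$, take $Q$ and $\mu^*$ from Lemma A.1. Expand $\phi_{\sigma_N}(y-x)/\phi_{\sigma_N}(y)$ in Hermite polynomials. Cauchy–Schwarz and the matching of moments give
$$\|f_{\mu^*,\sigma_N}-\phi_{\sigma_N}*G_N\|_1^2\le4\sum_{j>k}\frac{(R/\sigma_N)^{2j}}{j!}\le4\cdot2^{-k}\le n^{-2}.$$

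The process $W(a\,\cdot)$ has the law of $(\sqrt\pi/a)^{1/2}$ times the convolution of $\phi_{1/(2a)}$ with white noise. Its reproducing kernel Hilbert space therefore contains $\phi_{1/(2a)}*(Q1_{[-1,2]})$, with squared norm at most $3aR^2/\sqrt\pi$. On $[0,1]$ this function is within $Re^{-2a^2}\le1/n$ of $\mu^*$. The Cameron–Martin inequality and (F1) yield
$$\Pi(\|\mu-\mu^*\|_\infty\le2/n\mid A=a)\ge\exp(-n^{b+o(1)}).$$
Also $\Pi(a_*\le A\le a_*+1)\ge\exp(-n^{\gamma b+o(1)})$ and $\Pi(|\sigma-\sigma_N|\le1/n)\ge c/n$.

Differentiating the normal density in its parameters shows that
$$\|f_{\mu_1,\sigma_1}-f_{\mu_2,\sigma_2}\|_1\le\|\mu_1-\mu_2\|_\infty/\sigma_1+2|\log(\sigma_1/\sigma_2)|.\tag{A.1}$$
Hence the prior gives mass at least $\exp(-n^{\gamma b+o(1)})$ to a set on which
$$\|\mu\|_\infty\le R+1,\qquad c\le\sigma\le C,\qquad h^2(f_0,f_{\mu,\sigma})\le n^{-Kb+o(1)}.$$

*Step 2: Kullback–Leibler bounds.* On that set, $\ell=\log(f_0/f_{\mu,\sigma})$ satisfies $\ell(y)\le C(R^2+y^2)$. For $M\ge1$ and $\ell\le M$, both $\ell+e^{-\ell}-1$ and $\ell^2$ are at most $9M^2(1-e^{-\ell/2})^2$. Since $\mathrm{KL}=\int f_0(\ell+e^{-\ell}-1)$,
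$$\max(\mathrm{KL},V)\le9M^2h^2+\int_{\{\ell>M\}}\ell^2f_0.$$
Take $M=n^{\delta/4}$. On $\{\ell>M\}$ we have $y^2\ge cM$ and $\ell\le Cy^2$. The last integral is thus $O(1/n)$, because all moments are finite. It follows that $\Pi(\mathcal N(\tilde\epsilon_n))\ge e^{-n\tilde\epsilon_n^2}$ for large $n$.

*Step 3: the sieve.* Put $J=\lceil n^{b+2\delta}\rceil\le n$ and $d=\lceil\log^2n\rceil$. Let $\Omega_n$ be the event
$$A\le J,\qquad\sup_{[0,n]}|W|\le n^2,\qquad\sup_{[0,n]}|W^{(d)}|\le d!,\qquad n^{-1}\le\sigma\le e^n.$$
We have $\mathrm{Var}\,W^{(j)}(u)=(2j)!/j!\le4^jj!$ and $\sup_{[0,n]}|W^{(j)}|\le|W^{(j)}(0)|+\int_0^n|W^{(j+1)}|$. So for large $n$ the two suprema have expectations below half their thresholds. By Borell's inequality, each threshold is exceeded with probability at most $e^{-n}$. Together with the tails of $A$ and $\sigma$, this gives
$$\Pi(\Omega_n^c)\le Ce^{-cJ^\gamma}+Ce^{-cn}\le e^{-5n\tilde\epsilon_n^2}.$$

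Divide $[0,1]$ into $J$ equal intervals. On each, let $p$ be the Taylor polynomial of $\mu$ of degree $d-1$ about the midpoint. On $\Omega_n$ we have $|\mu-p|\le2^{-d}$ and $|\mu'-p'|\le dJ$ there. Markov's polynomial inequality gives $|p'|\le2d^2J(\|\mu\|_\infty+1)$. Hence $\mu\in\mathcal L_{n^{b+3\delta}}$ on $\Omega_n$, for large $n$.

Each $p$ lies in a sup-norm ball of radius $n^2+1$ in a space of dimension $d$. The transfer functions in $\Omega_n$ therefore have sup-norm $2n^{-2}$-entropy $O(Jd\log n)$. A grid of mesh $1/n$ for $\log\sigma$ has $O(n^2)$ points. By (A.1), the corresponding densities have Hellinger entropy $O(J\log^3n)\le n\bar\epsilon_n^2$ at radius $Cn^{-1/2}=o(\bar\epsilon_n)$.

Now (F2) and (F3) prove the proposition with $4\delta$ in place of $\delta$. Since $\delta$ can be arbitrarily small, the proof is complete. ∎
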